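\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\Az}{\mathcal{A}_0}
\newcommand{\Bz}{\mathcal{B}_0}
\newcommand{\gen}{\operatorname{gen}}

\begin{document}

\title{Consistent Two-Mode Stabilization of Antipodal Points on the $n$-Sphere: Large Synergy Gaps and Their Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tong and Cheng stabilize two antipodal points on $\Sn$ with a centrally synergistic family of $2n$ potential functions, whose certified gap depends on the spectrum of a given quadratic form. Their family is consistent, i.e., it takes equal values at antipodal points. We show that two modes suffice and that the gap can be made as large as the range of the potentials permits. Normalize this range to $[0,1]$. For every $n$, every normalized quadratic form that is positive definite relative to the target, and every $\delta\in(0,1)$, we construct an explicit consistent, centrally synergistic pair that equals the form near the target, has gap exceeding $\delta$, and gives global exponential stability. We then determine what a large gap costs. Fix $\delta$, put $h=\lceil1/\delta\rceil-1$, and consider all consistent families with this gap, a bounded number of modes, and suitable fixed bounds on their slope and quadratic growth. As $n\to\infty$, the least worst-case settling time of the gradient feedback is of order $n^{2/h}$, and the least worst-case path length is of order $n^{1/h}$. The construction attains both orders, and the lower bounds come from the Borsuk--Ulam theorem. On $\mathbb{S}^3$ we obtain a consistent two-mode controller for global attitude tracking with any positive definite weighting matrix.
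\end{abstract}

\section{Introduction}

A state that is defined only up to sign, such as an unoriented axis or the unit quaternion of a rigid body, is at its target when it reaches either of two antipodal points of a sphere $\Sn$. A feedback for such a state should be \emph{consistent}: its action should not depend on which sign is measured. This article asks how few modes a consistent synergistic controller needs, how much hysteresis it can have, and how fast it can then converge.

Continuous feedback cannot stabilize an attitude globally \cite{Bhat2000}. Synergistic control \cite{Mayhew2011b,Mayhew2013} overcomes the obstruction by descending one of several potential functions and changing to the lowest of them when this gains at least a threshold $\delta$. The family must offer more than this gain at every undesired critical point. It is called \emph{centrally} synergistic if each member is positive definite relative to the target, so that the target stays stable when the switching fails. A large threshold is desirable. If the potentials take values in $[0,1]$ and have slope at most $L$, a solution jumps at most $1/\delta$ times and travels at least $\delta/(2L)$ between two jumps.

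The two-mode quaternion controller of \cite{Mayhew2011} is neither central nor consistent. Central families are usually obtained by the \emph{angular warping} of Mayhew and Teel \cite{Mayhew2010,Mayhew2011b}. On $\mathrm{SO}(3)$, Berkane and Tayebi \cite{Berkane2017a} found an explicit gap for two opposite warpings, under restrictions on the spectrum of the weighting matrix. Cases left open there were treated with several warping directions in \cite{Tong2023}. Global exponential stability has been obtained on $\mathrm{SO}(3)$ with six modes \cite{Berkane2017b}, and for a single point of $\Sn$ in \cite{Casau2019}. Other designs replace the finite family by an auxiliary real variable \cite{Wang2022}, or use Morse theory to stabilize a point of a compact manifold with one logic bit \cite{Montgomery2024}.

The closest work is that of Tong and Cheng \cite{Tong2024}. They warp a quadratic form $P$ with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ into a consistent, centrally synergistic family on $\Sn$ with $2n$ members and explicit thresholds \cite[Thms.~1 and~2]{Tong2024}, and they prove global asymptotic stability. When $\lambda_n=1$, the smallest threshold certified by their Theorem~2 is below $3\lambda_1^3$. It is also below $1/(d-1)$ if some eigenvalue has multiplicity $d\ge2$.

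We make two contributions. First, for every $n$ and every such $P$, we construct a consistent, centrally synergistic family with \emph{two} members and \emph{any} prescribed gap $\delta<1$, and we prove global exponential stability with an explicit rate (Theorem~\ref{thm:pair}). Neither the number of modes nor the range of $\delta$ can be improved. Our potentials equal $P$ near the target, but they are warpings of a modified basic function. Remark~\ref{rem:need} shows that some modification is unavoidable. Second, we prove that a large gap forces long trajectories in every consistent family with few modes, bounded slope and a quadratic lower bound (Theorem~\ref{thm:lower}). When these data are fixed, the two theorems give the same exponent of $n$ for every $\delta\in(0,1)$. The exponent is a step function of $\delta$ that changes at $1/2,1/3,1/4,\dots$ (Corollary~\ref{cor:law}). We are not aware of an earlier lower bound of this kind.

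Section~\ref{sec:pre} states the problem and Section~\ref{sec:main} the main results. Section~\ref{sec:app} treats attitude tracking, Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Notations and Lemmas}
Let $n\ge1$, let $\Sn$ be the unit sphere of $\mathbb{R}^{n+1}$, and let $\Pi(x)=I-xx^\top$. Throughout, $\nabla$ denotes the gradient \emph{on the sphere} with respect to $x$, that is, the Euclidean gradient multiplied by $\Pi(x)$. We write $\|\cdot\|$ for the operator norm and $\imath$ for the imaginary unit. Fix $r\in\Sn$, and put
\[
\Az=\{r,-r\},\qquad s(x)=1-(r^\top x)^2 .
\]
The Euclidean distance $|x|_{\Az}$ from $x$ to $\Az$ satisfies $|x|_{\Az}^2=2-2|r^\top x|$, and hence
\begin{equation}\label{eq:dist}
s(x)\le|x|_{\Az}^2\le2s(x).
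\end{equation}
Let $\sigma$ be the $\mathcal{C}^2$ function that equals $0$ for $t\le0$, equals $6t^5-15t^4+10t^3$ on $[0,1]$, and equals $1$ for $t\ge1$. It satisfies $0\le\sigma'\le15/8$. By concavity, $\sigma(t)\ge t$ on $[1/2,1]$. Hybrid systems and their solutions are understood as in \cite{Goebel2012}.

\begin{lem}\label{lem:quad}
Let $B$ be a symmetric matrix with distinct eigenvalues $\nu_i$. For $x\in\Sn$, let $p_i$ be the squared norm of the projection of $x$ on the $i$th eigenspace. Then
\begin{align*}
|\nabla(x^\top Bx)|^2&=4\bigl(|Bx|^2-(x^\top Bx)^2\bigr)\\
&=2\textstyle\sum_{i,j}p_ip_j(\nu_i-\nu_j)^2 .
\end{align*}
This quantity is at most $1$ if $0\preceq B\preceq I$.
\end{lem}
\begin{proof}
The gradient is $2(Bx-(x^\top Bx)x)$. Both expressions are four times the variance of the $\nu_i$ under the weights $p_i$. If $0\preceq B\preceq I$, then $|Bx|^2\le x^\top Bx$, and $4(v-v^2)\le1$ for all real $v$.
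\end{proof}

For $A\subseteq\Sn$, let $\gen(A)$ be the least $d$ such that $A\subseteq\bigcup_{i=1}^d(C_i\cup-C_i)$ for some closed sets $C_i\subseteq\Sn$ with $C_i\cap-C_i=\emptyset$. This is the covering form of Krasnosel'skii's genus \cite{Krasnoselskii1964}, and the next lemma is classical. It rests on the Borsuk--Ulam theorem \cite[Thm.~2.1.1]{Matousek2003}: every continuous odd map $\Sn\to\mathbb{R}^d$ with $d\le n$ has a zero.

\begin{lem}\label{lem:genus}
The genus is monotone and subadditive, and:
\begin{enumerate}
\item $\gen(\Phi^{-1}(A))\le\gen(A)$ if $\Phi:\Sn\to\Sn$ is continuous and odd;
\item $\gen(\{x:|r^\top x|\ge c\})=1$ for $0<c\le1$;
\item $\gen(\Sn)\ge n+1$.
\end{enumerate}
\end{lem}
\begin{proof}
Monotonicity and subadditivity follow from the definition. For 1), take the preimages of the $C_i$. For 2), take $C_1=\{r^\top x\ge c\}$. For 3), a cover by $d$ nonempty pairs gives the continuous odd map $x\mapsto(|x|_{C_i}-|x|_{-C_i})_{i\le d}$, which has no zero.
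\end{proof}

\subsection{Problem Formulation}
Consider the system $\dot x=\Pi(x)\omega$ on $\Sn$ with input $\omega\in\mathbb{R}^{n+1}$. Let $\mathbb{Q}$ be a finite set of \emph{modes}, and let $\Bz=\Az\times\mathbb{Q}$. A \emph{family} is a function $U:\Sn\times\mathbb{Q}\to\mathbb{R}_{\ge0}$ that is $\mathcal{C}^2$ in $x$. Its synergy gap is
\[
\mu_U(x,q)=U(x,q)-\min_{p\in\mathbb{Q}}U(x,p).
\]

\begin{defn}[cf.\ \cite{Mayhew2013,Tong2024}]
A family $U$ is \emph{centrally synergistic with gap exceeding} $\delta>0$ if it vanishes exactly on $\Bz$ and there is $\bar\delta>\delta$ such that $\mu_U(x,q)\ge\bar\delta$ whenever $\nabla U(x,q)=0$ and $x\notin\Az$. It is \emph{consistent} if $U(-x,q)=U(x,q)$ for all $(x,q)$.
\end{defn}

Given such a family, let $\mathcal{F}=\{\mu_U\le\delta\}$ and $\mathcal{J}=\{\mu_U\ge\delta\}$. We call a feedback $\kappa$ \emph{admissible} if each $\kappa(\cdot,q)$ is an odd Lipschitz tangent vector field and $\nabla U^\top\kappa<0$ on $\mathcal{F}\setminus\Bz$. For a consistent family, the \emph{gradient feedback} $\kappa=-\nabla U$ is admissible. The closed loop is
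\begin{equation}\label{eq:loop}
\begin{cases}
\dot x=\kappa(x,q),\ \ \dot q=0,&(x,q)\in\mathcal{F},\\
x^+=x,\ \ q^+\in\arg\min_pU(x,p),&(x,q)\in\mathcal{J}.
\end{cases}
\end{equation}
Since jumps do not move $x$, we write $x(t)$ for its value at ordinary time $t$. Let
\[
\Omega=\{x:|x|_{\Az}\le1\}=\{x:|r^\top x|\ge1/2\}.
\]
The \emph{settling time} $T$ is the supremum, over all solutions of \eqref{eq:loop}, of the time that passes before $x$ first enters $\Omega$. The \emph{path length} $\ell$ is the supremum of the length that $x$ travels during that time.

Multiplying $U$ by a constant changes both the gap and the speed, so a comparison needs a normalization. Let $\mathcal{U}_n(N,\delta,\beta,L)$ be the set of consistent families on $\Sn$ that have at most $N$ modes, are centrally synergistic with gap exceeding $\delta$, and satisfy
\begin{equation}\label{eq:class}
\beta|x|_{\Az}^2\le U(x,q)\le1,\qquad|\nabla U(x,q)|\le L
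\end{equation}
everywhere. This set is empty unless $\delta<1$ and $N\ge2$. Indeed, a maximizer of $U(\cdot,q)$ is an undesired critical point, while $\mu_U\le1$ always and $\mu_U=0$ for one mode.

The behavior near the target is prescribed by a quadratic form $P(x)=x^\top Mx$. Up to scaling, our assumption on it is that of \cite{Tong2024}.

\begin{assum}\label{ass:M}
The matrix $M$ is symmetric, $Mr=0$, and the eigenvalues of $M$ on $r^\perp$ are $0<\lambda_1\le\dots\le\lambda_n=1$.
\end{assum}

\begin{prob}
For each $\delta\in(0,1)$, construct a consistent two-mode family with values in $[0,1]$ that equals $P$ near $\Az$ and is centrally synergistic with gap exceeding $\delta$. Determine how the least values of $\ell$ and $T$ over $\mathcal{U}_n(N,\delta,\beta,L)$ grow with $n$.
\end{prob}

\section{Main Results}\label{sec:main}

We first recall how a gradient inequality on the flow set controls the closed loop. We then build a pair of potentials that satisfies it, and finally prove a matching lower bound.

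\subsection{Synergistic Control}
The hypothesis of the next proposition is a version of the exp-synergism of \cite{Berkane2017b}, and the argument is standard.

\begin{prop}\label{prop:ges}
Let a family $U$ satisfy $\beta|x|_{\Az}^2\le U\le\min\{1,\bar\beta|x|_{\Az}^2\}$ everywhere and $|\nabla U|^2\ge\alpha U$ on $\mathcal{F}$, where $\alpha,\beta,\bar\beta>0$. Under the gradient feedback, every maximal solution of \eqref{eq:loop} jumps at most $1/\delta$ times, exists for all $t\ge0$, and satisfies
\[
|x(t)|_{\Az}^2\le(\bar\beta/\beta)\,e^{-\alpha t}|x(0)|_{\Az}^2 .
\]
Moreover, $\ell\le2/\sqrt\alpha$ and $T\le\alpha^{-1}\ln(1/\beta)$.
\end{prop}
\begin{proof}
Along flows, $\dot U=-|\nabla U|^2\le-\alpha U$, and each jump lowers $U$ by at least $\delta$. This bounds the number of jumps and gives the decay estimate. Maximal solutions are complete because the closed sets $\mathcal{F}$ and $\mathcal{J}$ cover the compact state space. The bound on $T$ holds because $U\le\beta$ implies $x\in\Omega$. Finally, $\frac{d}{dt}\sqrt U\le-\frac12\sqrt\alpha\,|\dot x|$ along flows with $U>0$, which bounds $\ell$.
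\end{proof}

The system \eqref{eq:loop} satisfies the hybrid basic conditions, so this stability is semiglobally practically robust to small perturbations in the sense of \cite[Lemma~7.20]{Goebel2012}.

\subsection{Construction of a Centrally Synergistic Pair on $\Sn$}
Fix $\delta\in(0,1)$ and a positive integer $h$ with $h\delta<1$. The choice $h=1$ is always allowed. Put
\begin{gather*}
\varepsilon=1-h\delta,\qquad m=\lceil n^{1/h}\rceil,\qquad\rho=\frac{\sqrt\varepsilon}{5},\\
\gamma=\frac{\rho^2}{2}=\frac{\varepsilon}{50},\qquad s_0=\frac{\gamma}{32h},\qquad\bar\psi=\frac\pi2-2\rho .
\end{gather*}
We shall arrange the undesired critical points in $h$ layers, at heights close to $1/h,2/h,\dots,1$. Each layer consists of at most $m$ spheres, and each sphere is small enough in dimension to fit into the span of the layer below. The two modes turn each sphere almost into that span, in opposite senses. The dimension can thus grow by a factor $m$ per layer, while the number of nonzero critical values is at most $hm$.

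\emph{The basic function.} Let $Y_0=\mathbb{R}r$. Choose an orthogonal decomposition $r^\perp=Y_1\oplus\dots\oplus Y_h$ with
\[
\dim Y_l=\min\Bigl\{m^l,\ n-\textstyle\sum_{1\le i<l}\dim Y_i\Bigr\},
\]
which is possible because $m^h\ge n$. For $l\ge1$ we have $\dim Y_l\le m\dim Y_{l-1}$. We can therefore split $Y_l$ orthogonally into blocks $E_{(l,1)},\dots,E_{(l,m)}$, each of dimension at most $\dim Y_{l-1}$. Let $\mathbb{J}$ be the set of indices $j=(l,i)$ with $E_j\ne\{0\}$, and let $H_j$ be the orthogonal projector on $E_j$. Define
\begin{equation}\label{eq:Mstar}
\nu_{(l,i)}=\frac1h\Bigl(l-\frac{\varepsilon(i-1)}{2m}\Bigr),\qquad M_*=\sum_{j\in\mathbb{J}}\nu_jH_j,
\end{equation}
and $P_*(x)=x^\top M_*x$. We join $P$ to $P_*$ by setting
\begin{gather}
f(s)=\Bigl(1-\sigma\bigl(\tfrac{2s}{\gamma}-1\bigr)\Bigr)\int_0^s\Bigl(1-\sigma\bigl(\tfrac{t}{s_0}-1\bigr)\Bigr)dt,\notag\\
W(x)=P_*(x)+\frac{f(s(x))}{s(x)}\bigl(P(x)-P_*(x)\bigr),\label{eq:W}
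\end{gather}
where $f(s)/s$ is read as $1$ at $s=0$. The next lemma is proved in Appendix~\ref{app:W}.

\begin{lem}\label{lem:W}
Under Assumption~\ref{ass:M}, $W$ is even and $\mathcal{C}^2$, and the following hold.
\begin{enumerate}
\item $W=P$ where $s\le s_0$, and $W=P_*$ where $s\ge\gamma$. Everywhere, $\min\{\lambda_1,\frac1{2h}\}\,s\le W\le s$.
\item $|\nabla W|\le2$, and $\pm r$ are the only local minimizers of $W$.
\item If $|H_jy|^2\le1-\gamma/4$ for all $j\in\mathbb{J}$, then
\[
|\nabla W(y)|^2\ge\frac1{400}\min\Bigl\{\lambda_1^2,\frac{\varepsilon^3}{h^2m^2}\Bigr\}W(y).
\]
\end{enumerate}
\end{lem}

\emph{The warping.} For $j=(l,i)\in\mathbb{J}$, choose a matrix $K_j$ that maps $E_j$ isometrically into $Y_{l-1}$ and vanishes on $E_j^\perp$. Put
\begin{gather}
S_j=K_j-K_j^\top,\qquad a_j=H_jx,\qquad b_j=K_j^\top x,\notag\\
\zeta_j(x)=|a_j|^2-|b_j|^2+2\imath\,a_j^\top b_j .\label{eq:zeta}
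\end{gather}
Where $\zeta_j\notin(-\infty,0]$, write $\zeta_j=R_je^{2\imath\psi_j}$ with $R_j>0$ and $|\psi_j|<\pi/2$. For instance, if $e\in E_j$ is a unit vector and $|\psi|<\pi/2$, the point $e\cos\psi+K_je\sin\psi$ has $R_j=1$ and $\psi_j=\psi$. The warping acts only in the following tubes around such arcs:
\[
\mathcal{O}_j=\{x\in\Sn:R_j\ge1-\gamma,\ |\psi_j|\le\pi/2-\rho\}.
\]
Define the profiles
\begin{gather*}
\chi(R)=\sigma\Bigl(\frac{2(R-1+\gamma)}{\gamma}\Bigr),\\
g(t)=\bar\psi\,\sigma\Bigl(\frac{t+\bar\psi}{2\bar\psi}\Bigr)\Bigl(1-\sigma\Bigl(\frac{t-\bar\psi}{\rho}\Bigr)\Bigr).
\end{gather*}
Let $\mathbb{Q}=\{-1,1\}$. The warping angles and the warping function are
\begin{gather}
\theta_j(x,q)=\begin{cases}-q\,\chi(R_j)\,g(q\psi_j),&x\in\mathcal{O}_j,\\0,&x\notin\mathcal{O}_j,\end{cases}\notag\\
\mathcal{T}(x,q)=\exp\Bigl(\sum_{j\in\mathbb{J}}\theta_j(x,q)S_j\Bigr)x .\label{eq:T}
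\end{gather}
The next lemma is proved in Appendix~\ref{app:T}. Its bounds do not depend on $n$.

\begin{lem}\label{lem:T}
The tubes $\mathcal{O}_j$ are compact and pairwise disjoint, and $s>\gamma$ on each of them. For each $q$, the map $\mathcal{T}(\cdot,q)$ is an odd $\mathcal{C}^2$ diffeomorphism of $\Sn$. It maps every tube onto itself and fixes all other points. Its differential satisfies
\[
\|D\mathcal{T}\|\le140/\sqrt\varepsilon,\qquad\|(D\mathcal{T})^{-1}\|\le2165/\sqrt\varepsilon .
\]
\end{lem}

\begin{rem}
Warping by a state-dependent rotation is taken from \cite{Mayhew2010,Tong2024}, and two opposite senses of rotation are used in \cite{Mayhew2011b,Berkane2017a}. We add the layered spectrum \eqref{eq:Mstar} and the confinement of the rotations to disjoint tubes, which lets one mode warp in many directions. At most one term of the sum in \eqref{eq:T} is nonzero at any point, and $e^{\theta S_j}=I+S_j\sin\theta+S_j^2(1-\cos\theta)$ because $S_j^3=-S_j$. Thus $\mathcal{T}$ has a closed form.
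\end{rem}

Our first main result is proved in Appendix~\ref{app:pair}.

\begin{thm}\label{thm:pair}
Let Assumption~\ref{ass:M} hold, let $\delta\in(0,1)$, and let $h$ be a positive integer with $h\delta<1$. With $\varepsilon=1-h\delta$ and $m=\lceil n^{1/h}\rceil$, put
\begin{gather*}
\beta=\min\Bigl\{\frac{\lambda_1}{2},\frac{\varepsilon}{200h}\Bigr\},\qquad L=\frac{280}{\sqrt\varepsilon},\\
\alpha=5\cdot10^{-10}\,\varepsilon\min\Bigl\{\lambda_1^2,\frac{\varepsilon^3}{h^2m^2}\Bigr\}.
\end{gather*}
The two-mode family $U=W\circ\mathcal{T}$ given by \eqref{eq:W} and \eqref{eq:T} has the following properties.
\begin{enumerate}
\item $U$ is consistent and centrally synergistic with gap exceeding $\delta$.
\item $U(x,q)=P(x)$ whenever $s(x)\le\varepsilon/(1600h)$, and $\pm r$ are the only local minimizers of $U(\cdot,q)$.
\item $U$ satisfies \eqref{eq:class}, and $U(x,q)\le50\varepsilon^{-1}|x|_{\Az}^2$.
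\item $|\nabla U|^2\ge\alpha U$ on $\mathcal{F}$.
\end{enumerate}
In particular, Proposition~\ref{prop:ges} applies, and the gradient feedback makes $\Bz$ globally exponentially stable.
\end{thm}

\begin{rem}
On the neighborhood $\{P<\lambda_1s_0\}$ of $\Az$, both modes apply the feedback $-\nabla P$. This neighborhood is forward invariant, and solutions in it converge exponentially, however the logic variable is switched. The tolerance to switching faults emphasized in \cite{Tong2024} is therefore retained.
\end{rem}

\begin{rem}\label{rem:need}
Theorem~\ref{thm:pair} cannot be obtained by warping $P$ itself. Suppose that $U(\cdot,q)=P\circ\mathcal{T}_q$ with odd diffeomorphisms $\mathcal{T}_q$. Then $\lambda_1$ is a critical value, so $\delta<\lambda_1$. Suppose also that $M=\Pi(r)$ and that there are at most $n$ modes. The Borsuk--Ulam theorem gives a point $x$ with $r^\top\mathcal{T}_q(x)=0$ for every $q$. This point maximizes all the potentials at once, so the family is not synergistic.
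\end{rem}

\subsection{The Cost of a Large Gap}
For fixed $\delta$, $h$ and $\lambda_1$, the rate in Theorem~\ref{thm:pair} decreases like $n^{-2/h}$. The next theorem shows that a loss of this kind is forced. It makes no assumption on how the family is built, and it covers every admissible feedback. The proof, in Appendix~\ref{app:lower}, is a quantitative form of the deformation argument of Lusternik and Schnirelmann; see \cite{Krasnoselskii1964,Weber2017} for the classical one.

\begin{thm}\label{thm:lower}
Let $\beta>0$, $L\ge1$ and $\delta\in(0,1)$, and let $h$ be a positive integer with $(h+1)\delta\ge1$. For every $U\in\mathcal{U}_n(N,\delta,\beta,L)$ and every admissible feedback,
\begin{equation}\label{eq:lower}
\ell\ge\frac{\beta\delta^2}{8hL^3}\Bigl(\frac{(n+1)^{1/h}}{N}-1\Bigr).
\end{equation}
For the gradient feedback, in addition, $T\ge\ell^2$.
\end{thm}

Exactly one integer $h$ satisfies the hypotheses of both theorems.

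\begin{cor}\label{cor:law}
Fix $\delta\in(0,1)$, and let $h=\lceil1/\delta\rceil-1$ and $\varepsilon=1-h\delta$. Fix $N\ge2$, $L\ge280/\sqrt\varepsilon$ and $0<\beta\le\varepsilon/(200h)$. Then, under the gradient feedback and as $n\to\infty$,
\[
\inf\ell=\Theta(n^{1/h}),\qquad\inf T=\Theta(n^{2/h}),
\]
where the infima are over $\mathcal{U}_n(N,\delta,\beta,L)$ and the implied constants depend only on $N$, $\delta$, $\beta$ and $L$. Both orders are attained with two modes.
\end{cor}
\begin{proof}
We have $h\ge1$ and $h\delta<1\le(h+1)\delta$. Theorem~\ref{thm:lower} gives the lower bounds. For the upper bounds, apply Theorem~\ref{thm:pair} with $M=\Pi(r)$, note that $m\le2n^{1/h}$, and use Proposition~\ref{prop:ges}.
\end{proof}

\begin{rem}
Theorem~\ref{thm:lower} fails without consistency. Let $\varphi(t)$ be the multiple of $(1-t^2)e^{ct}$, $c>0$, whose maximum on $[-1,1]$ is $1$, and let $U(x,q)=\varphi(q\,r^\top x)$ for $q=\pm1$. The only critical point $t_c$ of $\varphi$ in $[-1,1]$ is positive and increases with $c$. The gap at the undesired critical points of $U$ is $1-e^{-2ct_c}$, which tends to $1$ as $c\to\infty$. The gradient feedback moves $x$ along meridians, so $\beta$, $L$, $\ell$ and $T$ do not depend on $n$.
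\end{rem}

\section{Application to Attitude Tracking}\label{sec:app}

We specialize the construction to unit quaternions and then close the loop around the rigid-body dynamics.

\subsection{A Centrally Synergistic Pair on $\mathbb{S}^3$}
Write a unit quaternion as $Q=[Q_0,Q_1,Q_2,Q_3]^\top$ with scalar part $Q_0$. Let $e_0,\dots,e_3$ be the standard basis and $r=e_0$. For any symmetric positive definite $A\in\mathbb{R}^{3\times3}$, the matrix $M=\operatorname{diag}(0,A)/\|A\|$ satisfies Assumption~\ref{ass:M}. Take $h=1$, so that $\varepsilon=1-\delta$ and $m=3$. Take $E_j=\mathbb{R}e_j$ and $K_j=e_0e_j^\top$ for $j=1,2,3$. Then
\[
M_*=\operatorname{diag}\bigl(0,1,1-\tfrac\varepsilon6,1-\tfrac\varepsilon3\bigr),\qquad\zeta_j=(Q_j+\imath Q_0)^2 .
\]
Let $U$ be the pair of Theorem~\ref{thm:pair}. Since it is consistent, it defines a centrally synergistic pair on $\mathrm{SO}(3)=\mathbb{S}^3/\{\pm1\}$, whatever the multiplicities of the eigenvalues of $A$.

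\subsection{Global Hybrid Attitude Tracking}
Consider a reference trajectory, defined for all $t\ge0$, with bounded angular velocity and acceleration. The tracking errors $\tilde Q\in\mathbb{S}^3$ and $\tilde\omega\in\mathbb{R}^3$ of a rigid body with inertia $J\succ0$ and torque $\tau$ obey \cite[Sec.~II-B]{Tong2024}
\begin{equation}\label{eq:err}
\dot{\tilde Q}=\tfrac12\Lambda(\tilde Q)\tilde\omega,\qquad J\dot{\tilde\omega}=\Sigma\tilde\omega-\Xi+\tau .
\end{equation}
Here $\Lambda(Q)w$ is the quaternion product of $Q$ and $[0,w^\top]^\top$, so $\Lambda(Q)$ is an isometry of $\mathbb{R}^3$ onto the tangent space at $Q$. The matrix $\Sigma$ is skew-symmetric, and $\|\Sigma\|\le c_\Sigma(1+|\tilde\omega|)$ for a constant $c_\Sigma$. The known feedforward term $\Xi$ is even in $\tilde Q$. We use the control structure of \cite{Tong2024} with the new pair:
\begin{equation}\label{eq:torque}
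\tau=\Xi-k_1v-k_2\tilde\omega,\qquad v=\tfrac12\Lambda(\tilde Q)^\top\nabla U(\tilde Q,q),
\end{equation}
where $k_1,k_2>0$ and $q$ is switched as in \eqref{eq:loop} with $x=\tilde Q$. Both $\Lambda$ and $\nabla U$ are odd, so $\tilde Q$ and $-\tilde Q$ produce the same torque and the same switches. The next proposition is proved in Appendix~\ref{app:track}.

\begin{prop}\label{prop:track}
Let $V=k_1U(\tilde Q,q)+\frac12\tilde\omega^\top J\tilde\omega$. For every $V_0>0$ there is $c>0$ such that each maximal solution of \eqref{eq:err}--\eqref{eq:torque} with $V(0)\le V_0$ jumps at most $V_0/(k_1\delta)$ times, exists for all $t\ge0$, and satisfies $V(t)\le4e^{-ct}V(0)$. Hence the set $\{\tilde Q=\pm e_0,\ \tilde\omega=0\}$ is globally asymptotically stable, and convergence is exponential from each bounded set of initial errors.
\end{prop}

\section{Examples}\label{sec:ex}

The following examples evaluate the formulas above. They are not simulations.

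\emph{A) A fixed gap.} In the setting of Corollary~\ref{cor:law}, the optimal orders for the first three ranges of $\delta$ are:
\[
\begin{array}{c|ccc}
\delta&[\tfrac12,1)&[\tfrac13,\tfrac12)&[\tfrac14,\tfrac13)\\[2pt]\hline
\rule{0pt}{10pt}\ell&n&n^{1/2}&n^{1/3}\\
T&n^2&n&n^{2/3}
\end{array}
\]
Thus a gap of half the range forces some trajectory to have length at least proportional to $n$, although the sphere has diameter $\pi$.

\emph{B) Equal weights.} Let $M=\Pi(r)$ and $n\ge2$. The family of \cite[Thm.~2]{Tong2024} has $2n$ modes and a certified gap below $1/(n-1)$. Take $h=\lceil\log_2n\rceil$ and $\delta=1/(2h)$ in Theorem~\ref{thm:pair}. Then $m=2$ and $L<400$. We obtain two modes and a gap of order $1/\log n$, with $\ell=O(\log n)$ and $T=O(\log^2n\,\log\log n)$.

\emph{C) Attitude control.} For $A=\operatorname{diag}(1,1,2)$, the example in \cite[Sec.~V]{Tong2024} uses six potentials with range $[0,2]$ and the thresholds $0.0275$ and $0.0465$. The pair $2U$ of Section~\ref{sec:app} has the same range, equals their basic function near the target, and can be built for any threshold below $2$. The price is that our potentials are steep inside the tubes. The numerical constants in Theorem~\ref{thm:pair} are crude, and we do not claim a better transient at a given torque limit.

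\section{Conclusion}\label{sec:con}

Two consistent, centrally synergistic potentials stabilize a pair of antipodal points on $\Sn$ globally and exponentially, with any gap below their range and any prescribed nondegenerate quadratic behavior near the target. For a fixed gap, a bounded number of modes and the normalization of Corollary~\ref{cor:law}, their worst-case path length and settling time have the optimal order in $n$. The bound \eqref{eq:lower} is void once $N\ge(n+1)^{1/h}$, and we do not know the optimal trade-off when the number of modes grows with the dimension.

\appendices

\section{Proof of Lemma~\ref{lem:W}}\label{app:W}
The integral in the definition of $f$ equals $s$ on $[0,s_0]$, is at most $\min\{s,2s_0\}$, and has derivative in $[0,1]$. The factor in front of it equals $1$ on $[0,\gamma/2]$, vanishes for $s\ge\gamma$, and has derivative in $[-4/\gamma,0]$. Hence $f(s)=s$ on $[0,s_0]$, $f=0$ on $[\gamma,1]$, and
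\[
0\le f(s)\le s,\qquad-\frac1{4h}=-\frac{8s_0}{\gamma}\le f'\le1 .
\]
So $W$ is even and $\mathcal{C}^2$, and at each point it is a convex combination of $P$ and $P_*$. By \eqref{eq:Mstar}, $1/(2h)\le\nu_j\le1$. Therefore $s/(2h)\le P_*\le s$, and also $\lambda_1s\le P\le s$. This proves 1).

For $0<s<1$, write $x=\pm\sqrt{1-s}\,r+\sqrt s\,u$ with a unit vector $u\perp r$. In these coordinates,
\begin{gather}
W=(s-f)P_*(u)+fP(u),\notag\\
\partial_sW=(1-f')P_*(u)+f'P(u),\notag\\
|\nabla W|^2=4s(1-s)(\partial_sW)^2+s^{-1}|\nabla_uW|^2,\label{eq:polar}
\end{gather}
where $\nabla_u$ is the gradient on the unit sphere of $r^\perp$ (zero if $n=1$). If $f'\ge0$, then $\partial_sW$ is a convex combination of $P_*(u)$ and $P(u)$. If $f'<0$, it lies between $\frac1{2h}-\frac1{4h}$ and $1+\frac1{4h}$. In both cases,
\[
c_0\coloneqq\min\{\lambda_1,\tfrac1{4h}\}\le\partial_sW\le\tfrac54 .
\]
Thus $W$ increases strictly along each meridian from $\pm r$ to the equator, and it has no other local minimizer. Lemma~\ref{lem:quad} gives $|\nabla_uW|\le s$. Then \eqref{eq:polar} gives $|\nabla W|^2\le25/16+1<4$, and this extends to $s\in\{0,1\}$ by continuity. This proves 2).

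For 3), suppose first that $s(y)\le1/2$. By \eqref{eq:polar}, $|\nabla W|^2\ge2c_0^2s\ge2c_0^2W$ at $y$, which is stronger than the claim.

Now suppose that $s(y)>1/2$, so that $W=P_*$ near $y$. The eigenspaces of $M_*$ are $Y_0$ and the $E_j$, and its distinct eigenvalues differ by at least $\Delta=\varepsilon/(2hm)$. The weights $p_i$ of $y$ on these eigenspaces are all at most $1-\gamma/4$, since the weight on $Y_0$ is below $1/2$. By Lemma~\ref{lem:quad},
\[
|\nabla W(y)|^2\ge2\Delta^2\Bigl(1-\sum_ip_i^2\Bigr)\ge\frac{\Delta^2\gamma}{2}=\frac{\varepsilon^3}{400h^2m^2}.
\]
Since $W\le1$, the claim follows. \qed

\section{Proof of Lemma~\ref{lem:T}}\label{app:T}
We omit the index $j=(l,i)$ when it is fixed.

\emph{Coordinates.} The spaces $E$ and $KE$ are orthogonal, $K^\top K=H$ and $K^2=0$. Each $x$ decomposes orthogonally as
\begin{equation}\label{eq:dec}
x=a+Kb+w,\qquad a,b\in E,\quad w\perp E\oplus KE .
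\end{equation}
We have $Sx=Ka-b$. Along the orbit $\phi\mapsto e^{\phi S}x$, therefore, $a'=-b$, $b'=a$, and $w$ is constant. Since $\zeta=(a+\imath b)^\top(a+\imath b)$, it follows that
\begin{equation}\label{eq:orbit}
\zeta(e^{\phi S}x)=e^{2\imath\phi}\zeta(x).
\end{equation}
The Cauchy--Schwarz inequality gives $|\zeta|\le|a|^2+|b|^2\le1$. Combining this with $|a|^2-|b|^2=R\cos2\psi$, we get
\begin{equation}\label{eq:a}
R\cos^2\psi\le|Hx|^2\le R\cos^2\psi+\frac{1-R}{2}.
\end{equation}

\emph{The tubes.} The set $\mathcal{O}_j$ is the preimage under $\zeta_j$ of a closed annular sector, so it is compact. On it, \eqref{eq:a} and $\rho<1/5$ give
\begin{equation}\label{eq:big}
s(x)\ge|H_jx|^2\ge(1-\gamma)\sin^2\rho>\gamma .
\end{equation}
Let $j'=(l',i')\ne j$, where without loss of generality $l'\ge l$. Then $E_{j'}$ is orthogonal to $E_j\oplus K_jE_j$. On $\mathcal{O}_j$ we thus have
\[
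|H_{j'}x|^2\le1-|a_j|^2-|b_j|^2\le1-R_j\le\gamma .
\]
By \eqref{eq:big} for $j'$, the tubes $\mathcal{O}_j$ and $\mathcal{O}_{j'}$ are disjoint.

\emph{Bijectivity.} The function $g$ vanishes outside $[-\bar\psi,\pi/2-\rho]$. It rises to $\bar\psi$ on $[-\bar\psi,\bar\psi]$ and falls to $0$ on $[\bar\psi,\bar\psi+\rho]$, with
\begin{equation}\label{eq:gprime}
-\frac{15\bar\psi}{8\rho}\le g'\le\frac{15}{16}.
\end{equation}
The expression $\chi(R)g(q\psi)$ is $\mathcal{C}^2$ on the open set $\{\zeta\notin(-\infty,0]\}$ and vanishes off its compact subset $\mathcal{O}_j$. So $\theta_j$ and $\mathcal{T}$ are $\mathcal{C}^2$ on $\Sn$. Since each $\theta_j$ is even, $\mathcal{T}$ is odd.

Let $I_\rho=[-\pi/2+\rho,\pi/2-\rho]$. For $c\in[0,1]$, the map $G_c(t)=t-cg(t)$ fixes the ends of $I_\rho$ and has derivative at least $1/16$. It is therefore an increasing bijection of $I_\rho$. By \eqref{eq:orbit}, $\mathcal{O}_j$ is the disjoint union of the arcs $\{e^{\psi S}z:\psi\in I_\rho\}$ with $\zeta(z)\in[1-\gamma,1]$. On each arc $R$ is constant, and $\mathcal{T}(\cdot,q)$ acts by
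\begin{equation}\label{eq:twist}
q\psi\longmapsto G_{\chi(R)}(q\psi).
\end{equation}
Hence $\mathcal{T}(\cdot,q)$ is a bijection of each tube. It fixes all other points.

\emph{The differential.} Off the tubes, $D\mathcal{T}=I$. Fix $x\in\mathcal{O}_j$. The real and imaginary parts of $z\mapsto e^{-2\imath\psi(x)}\zeta(z)$ are quadratic forms bounded by $1$ on $\Sn$, so their matrices have norm at most $1$. At $x$ their values are $R$ and $0$, and their gradients are $\nabla R$ and $2R\nabla\psi$. Lemma~\ref{lem:quad} gives
\[
|\nabla R|\le2\sqrt{1-R^2}\le2\rho,\qquad|\nabla\psi|\le\frac1R\le\frac{50}{49}.
\]
Using $|\chi'|\le15/(2\rho^2)$, $0\le g\le\pi/2$ and \eqref{eq:gprime}, we obtain
\[
|\nabla\theta|\le\frac\pi2\cdot\frac{15}{\rho}+\frac{15\pi}{16\rho}\cdot\frac{50}{49}\le\frac{27}{\rho}.
\]
On the tangent space at $x$,
\[
D\mathcal{T}=e^{\theta S}\bigl(I+Sx\,\nabla\theta^\top\bigr).
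\]
Here $e^{\theta S}$ is orthogonal, and $Sx$ is a tangent vector of norm at most $1$. By \eqref{eq:orbit} and \eqref{eq:gprime},
\[
1+\nabla\theta^\top Sx=1-\chi(R)g'(q\psi)\ge1/16 .
\]
So $I+Sx\nabla\theta^\top$ has the inverse $I-Sx\nabla\theta^\top/(1+\nabla\theta^\top Sx)$, and the bijection $\mathcal{T}(\cdot,q)$ is a diffeomorphism. Finally, $\|D\mathcal{T}\|\le1+27/\rho\le28/\rho$ and $\|(D\mathcal{T})^{-1}\|\le1+432/\rho\le433/\rho$. These are the stated bounds, because $\rho=\sqrt\varepsilon/5$. \qed

\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}
By Lemmas~\ref{lem:W} and~\ref{lem:T}, $U$ is a consistent family, statement 2) holds, $U\le1$ and $|\nabla U|\le L$. Off the tubes $U=W$, and the quadratic bounds in 3) follow from Lemma~\ref{lem:W} and \eqref{eq:dist}. If $x$ lies in a tube, then so does $\mathcal{T}(x,q)$, and $s>\gamma$ at both points. Hence
\[
\frac{\gamma}{4h}|x|_{\Az}^2\le\frac{\gamma}{2h}\le U(x,q)\le1\le\frac1\gamma|x|_{\Az}^2 .
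\]
This proves 3). In particular, $U$ vanishes exactly on $\Bz$.

To prove 1) and 4), fix $(x,q)$ and put $y=\mathcal{T}(x,q)$ and $y'=\mathcal{T}(x,-q)$. We distinguish two cases.

\emph{Case 1: $|H_jy|^2\le1-\gamma/4$ for all $j\in\mathbb{J}$.} The chain rule gives $|\nabla U(x,q)|\ge|\nabla W(y)|/\|(D\mathcal{T})^{-1}\|$. Since $400\cdot2165^2<2\cdot10^9$, Lemmas~\ref{lem:W} and~\ref{lem:T} yield
\begin{equation}\label{eq:PL}
|\nabla U(x,q)|^2\ge\alpha U(x,q).
\end{equation}

\emph{Case 2: $|H_jy|^2>1-\gamma/4$ for some $j=(l,i)$.} We omit the index $j$. At $y$ we have $|b|^2<\gamma/4$, so $\operatorname{Re}\zeta(y)>1-\gamma/2$. It follows that $R(y)>1-\gamma/2$ and $\cos2\psi(y)>1-\gamma/2$. The second inequality says that $\sin^2\psi(y)<\rho^2/8$, and so
\begin{equation}\label{eq:small}
|\psi(y)|\le\rho/2 .
\end{equation}
Thus $y\in\mathcal{O}_j$. Consequently $x$, $y$ and $y'$ lie on one arc of $\mathcal{O}_j$, and $\chi(R)=1$ on this arc.

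Let $t=q\psi(x)$. By \eqref{eq:twist} and \eqref{eq:small}, $G_1(t)\ge-\rho/2$. On the other hand, the inequality $\sigma(u)\ge u$ on $[1/2,1]$ gives $g(\bar\psi-\rho)\ge\bar\psi-\rho/2$, that is, $G_1(\bar\psi-\rho)\le-\rho/2$. Since $G_1$ is strictly increasing,
\[
t\ge\bar\psi-\rho=\pi/2-3\rho .
\]
For the other mode, \eqref{eq:twist} gives $-q\psi(y')=G_1(-t)\le-t$. Hence $\pi/2-3\rho\le|\psi(y')|<\pi/2$. By \eqref{eq:a}, $|Hy'|^2\le9\rho^2+\gamma/4$, and therefore
\begin{equation}\label{eq:transfer}
|Hy|^2-|Hy'|^2\ge1-9\rho^2-\gamma/2=1-0.37\,\varepsilon .
\end{equation}

Let $\bar M$ be the symmetric matrix that acts on $Y_{l'}$ as multiplication by $l'/h$, for $0\le l'\le h$. By \eqref{eq:Mstar},
\[
0\preceq\bar M-M_*\preceq\frac{\varepsilon}{2h}I .
\]
Since $E\subseteq Y_l$ and $KE\subseteq Y_{l-1}$, a point $z$ decomposed as in \eqref{eq:dec} satisfies
\[
z^\top\bar Mz=\frac{|a|^2}{h}+\frac{l-1}{h}\bigl(|a|^2+|b|^2\bigr)+w^\top\bar Mw .
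\]
The last two terms are constant along the arc. As $W=P_*$ on $\mathcal{O}_j$, \eqref{eq:transfer} gives
\begin{align*}
\mu_U(x,q)&\ge P_*(y)-P_*(y')\\
&\ge\frac{|Hy|^2-|Hy'|^2}{h}-\frac{\varepsilon}{2h}\ge\frac{1-0.87\,\varepsilon}{h}\eqqcolon\bar\delta .
\end{align*}

We have $\bar\delta>(1-\varepsilon)/h=\delta$. Every point of $\mathcal{F}$ therefore falls under Case~1, which proves 4). By \eqref{eq:PL}, every critical point outside $\Bz$ falls under Case~2, which proves 1). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We may assume that $\ell<\infty$. Put
\[
\eta=\frac{\beta\delta^2}{8hL^3},\qquad\Gamma=N\Bigl(1+\frac\ell\eta\Bigr).
\]
Evaluating \eqref{eq:class} at a point orthogonal to $r$ gives $\beta\le1/2$, so $\eta<1/4$. For $0\le l\le h$ and $q\in\mathbb{Q}$, define
\begin{gather*}
c_l=(l+1)\delta+(h-l)L\eta,\\
A_{l,q}=\{x:U(x,q)\le c_l\},\qquad D_q=\{x:(x,q)\in\mathcal{J}\}.
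\end{gather*}
We prove by induction on $l$ that
\begin{equation}\label{eq:ind}
\gen(A_{l,q})\le\Gamma^{\,l}\quad\text{for all }q\in\mathbb{Q}.
\end{equation}
This suffices. Indeed, $c_h\ge1$, so $A_{h,q}=\Sn$, and Lemma~\ref{lem:genus} gives $n+1\le\Gamma^h$, which is \eqref{eq:lower}.

\emph{A normalized flow.} The set $Z_q=\{x:(x,q)\in\mathcal{F},\ |x|_{\Az}\ge1\}$ is compact, and $\kappa(\cdot,q)$ has no zero on it. Choose $\kappa_0>0$ such that $|\kappa(\cdot,q)|\ge\kappa_0$ on $Z_q$ for all $q$. Let $\Phi^q_t$ be the flow on $\Sn$ of the odd Lipschitz vector field
\[
\kappa(x,q)/\max\{|\kappa(x,q)|,\kappa_0\}.
\]
Each map $\Phi^q_t$ is continuous and odd. The orbits are those of $\kappa(\cdot,q)$, and they have unit speed on $Z_q$. Along them, $U(\cdot,q)$ does not increase while $(x,q)\in\mathcal{F}$.

\emph{The case $l=0$.} The geodesic distance from $x$ to $\Az$ is at most $2|x|_{\Az}$. If $x\in D_q$, then $\delta\le U(x,q)\le2L|x|_{\Az}$. By \eqref{eq:class}, every mode $p$ then has $U(x,p)\ge\beta\delta^2/(4L^2)=2hL\eta$. It follows that
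\[
U(x,q)\ge\delta+2hL\eta>c_0\quad\text{on }D_q .
\]
So a neighborhood of $A_{0,q}$ avoids $D_q$, and $A_{0,q}$ is forward invariant under $\Phi^q$. On the compact set $A_{0,q}\cap\{U(\cdot,q)\ge\beta\}$, the derivative of $U$ along $\Phi^q$ is bounded above by a negative constant. Hence there is a time $t_0$ with
\[
\Phi^q_{t_0}(A_{0,q})\subseteq\{U(\cdot,q)\le\beta\}\subseteq\Omega .
\]
Lemma~\ref{lem:genus} gives $\gen(A_{0,q})\le1$.

\emph{From $l$ to $l+1$.} Let $x\in A_{l+1,q}$, and let $t_x\in[0,\infty]$ be the first time at which $\Phi^q_t(x)$ lies in the closed set $D_q\cup\Omega$. Before that time the orbit lies in $Z_q$. Up to reparametrization, it is the beginning of a solution of \eqref{eq:loop} that has not yet entered $\Omega$. Since it has unit speed, $t_x\le\ell$.

Let $z=\Phi^q_{t_x}(x)$, $i=\lfloor t_x/\eta\rfloor$ and $z'=\Phi^q_{i\eta}(x)$. The geodesic distance from $z'$ to $z$ is at most $\eta$, and $U(z,q)\le c_{l+1}$. If $z\in\Omega$, then $z'$ lies in $\Omega'=\{|r^\top x|\ge1/4\}$. If $z\in D_q$, some mode $p\ne q$ has
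\[
U(z,p)\le c_{l+1}-\delta=c_l-L\eta,
\]
and so $z'\in A_{l,p}$. We have shown that
\[
A_{l+1,q}\subseteq\bigcup_{i=0}^{\lfloor\ell/\eta\rfloor}(\Phi^q_{i\eta})^{-1}\Bigl(\Omega'\cup\bigcup_{p\ne q}A_{l,p}\Bigr).
\]
This inclusion does not require $t_x$ to depend continuously on $x$. By Lemma~\ref{lem:genus} and the induction hypothesis,
\[
\gen(A_{l+1,q})\le\Bigl(1+\frac\ell\eta\Bigr)\bigl(1+(N-1)\Gamma^{\,l}\bigr)\le\Gamma^{\,l+1}.
\]
This proves \eqref{eq:ind}.

\emph{The settling time.} Under the gradient feedback, $\dot U=-|\dot x|^2$ along flows, and jumps lower $U$. So $\int|\dot x|^2dt\le1$ along every solution. By the Cauchy--Schwarz inequality, the length traveled by time $t$ is at most $\sqrt t$. Hence $\ell\le\sqrt T$. \qed

\section{Proof of Proposition~\ref{prop:track}}\label{app:track}
We use the cross-term argument of \cite{Berkane2017b}. Along flows, $\dot U=v^\top\tilde\omega$, and since $\Sigma$ is skew-symmetric, $\dot V=-k_2|\tilde\omega|^2$. Each jump lowers $V$ by at least $k_1\delta$. This bounds the number of jumps and keeps the errors in the compact set $\{V\le V_0\}$. As the flow and jump sets cover the state space, maximal solutions exist for all $t\ge0$.

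In what follows, the constants $C_i$ may depend on $V_0$. We have $|v|=|\nabla U|/2$. The gradient $\nabla U$ is Lipschitz and vanishes on $\Bz$, so \eqref{eq:class} gives $|v|^2\le C_1U$. Since $U$ is $\mathcal{C}^2$, we also have $|\dot v|\le C_2|\tilde\omega|$. On $\{V\le V_0\}$ the matrix $\Sigma$ is bounded, so Young's inequality gives, along flows,
\begin{align*}
\frac{d}{dt}\bigl(v^\top J\tilde\omega\bigr)&=\dot v^\top J\tilde\omega+v^\top(\Sigma\tilde\omega-k_1v-k_2\tilde\omega)\\
&\le-\tfrac12k_1|v|^2+C_3|\tilde\omega|^2 .
\end{align*}
Let $V_\xi=V+\xi\,v^\top J\tilde\omega$. For all small $\xi>0$, the following hold on $\{V\le V_0\}$. First, $V/2\le V_\xi\le2V$. Second, a jump changes $V_\xi$ by at most $-k_1\delta+C_4\xi\le0$. Third, Theorem~\ref{thm:pair} gives $|v|^2\ge\alpha U/4$ on the flow set, so
\[
\dot V_\xi\le-\tfrac18\xi k_1\alpha U-\tfrac12k_2|\tilde\omega|^2\le-cV_\xi
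\]
for some $c>0$. Hence $V(t)\le2V_\xi(t)\le4e^{-ct}V(0)$. \qed

\end{document}
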